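# Assignment Certificates for Regression with Reconstructed Curves: Sharp Worst-Case Loss and a Criterion for Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Errors in reconstructed curves can reorder the neighbors of a target and so change a rank-weighted prediction. Bouabsa and Alshahrani bound this change by solving two assignment problems. We compare their bound with the smallest bound valid under the same distance-error allowance. The comparison is worst-case over responses and distances, excluding pairs of distances that differ by exactly twice the allowance. For triangular weights on $k$ of $n\ge 2k$ observations, the largest ratio of the two bounds is $\log k/(2\log 2-1)+O(1)$. We obtain the leading constant for a class of tapers with power decay at the edge of the support, together with the sharp dependence on the response range. When $n\ge 2k$, uniform weights give $2\log_2k+O(\log\log k)$, and no nonincreasing weights supported on exactly $k$ neighbors give less than $\log_2(k+1)$. For arbitrary families of nonincreasing weights, an explicit doubling-type condition is necessary and sufficient for a bounded ratio.

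**Keywords:** functional regression; nearest neighbors; reconstructed curves; robustness certificate; assignment relaxation; semiorder

**MSC:** 62G08; 62R10; 06A07; 90C27

## 1. Introduction

A weighted nearest-neighbor rule averages responses with weights determined by distance ranks [1,2]. For functional predictors, the distances are computed from reconstructed curves, so the ranks are uncertain. A prediction certificate converts a bound on the distance errors into a bound on the change of the fitted value. Related verification methods for nearest neighbors use abstract interpretation [3].

Bouabsa and Alshahrani [4] assign each observation an interval of possible ranks. Their Theorem 2 optimizes the fitted value over all permutations that respect these intervals. They note that some of these permutations may correspond to no admissible reconstruction, but they do not bound the resulting loss. This loss is the room left for any better certificate that uses the same information. We determine its worst case, with matching upper and lower bounds.

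Both sets of permutations occur in work on ranking uncertainty. Klein, Wright, and Wieczorek [5] derive simultaneous rank intervals from interval estimates. Rising [6] identifies the compatible rankings with the linear extensions of an interval order, and gives a five-element example in which the rank intervals admit an incompatible ranking. With a common error allowance, the order is a semiorder in the sense of Luce [7]. Eppstein [8] studies maximum-weight downsets of semiorders and interprets them through imprecisely located points. Linear rank weights lead to precedence-constrained scheduling, for which Ambühl et al. [9] give approximation guarantees on semiorders. Those guarantees concern total cost and do not give a relative bound on the change from a reference ranking. We know of no earlier determination of the loss studied here.

Two ingredients have precedents. The harmonic responses in our examples adapt the equal-revenue construction from auction theory [10]. Our condition for bounded loss is a discrete relative of the doubling condition for measures [11].

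Table 1 lists the losses, and Table 2 relates the results to earlier work. Logarithms without a subscript are natural.

**Table 1.** Worst-case ratio of the assignment certificate to the smallest valid certificate, for $n\ge2k$.

| Weights on $k$ neighbors | Ratio | Coefficient of $\log k$ |
|---|---|---|
| Any positive nonincreasing weights | at least $\log_2(k+1)$ | at least 1.44 |
| Triangular, as in [4], or Epanechnikov | $\log k/(2\log2-1)+O(1)$ | 2.59 |
| Uniform | $2\log_2k+O(\log\log k)$ | 2.89 |
| Biweight | $\log k/(4\log2-5/2)+O(1)$ | 3.67 |
| Tricube | $\log k/(8\log2-16/3)+O(1)$ | 4.72 |

**Table 2.** Closest earlier results.

| Result | Earlier work | Addition |
|---|---|---|
| Theorem 1 | Rank intervals admit incompatible rankings [6] | A logarithmic loss for all nonincreasing weights on $k\le n/2$ neighbors |
| Theorem 2 | The assignment certificate is valid [4] | A characterization of the nonincreasing weights for which it is sharp up to a constant |
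| Theorems 3 and 4 | Exactness for the relaxation only [4] | Upper and lower bounds with the same leading constant |

Section 2 defines the loss. Section 3 gives the lower-bound construction, and Section 4 characterizes bounded loss. Sections 5 and 6 find the leading constants. Sections 7 and 8 discuss scope and conclude.

## 2. Model, Certificates, and the Loss Factor

Let $\widetilde X_1,\dots,\widetilde X_n$ and $\tilde x$ be the reconstructed predictors and target in a nonzero Hilbert space. The responses $Y_i$ are arbitrary real numbers with range $\mathcal R_Y=\max_iY_i-\min_iY_i$. Label the observations so that $d_i=\|\widetilde X_i-\tilde x\|$ is nondecreasing.

As in [4], the exact distances $D_i=\|X_i-x\|$ are distinct and satisfy $\max_i|D_i-d_i|\le\delta$. Throughout, we assume that $\delta>0$ and that $|d_i-d_j|\ne2\delta$ for all $i,j$. For a given sample, this excludes finitely many values of $\delta$.

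Call $i$ and $j$ *close* if $|d_i-d_j|<2\delta$. A *clique* is a set of pairwise close indices. If $i<j$ are close, then the integer interval $[i,j]$ is a clique. The indices close to $i$ form an interval $[\ell_i,u_i]$, whose endpoints are the rank limits of [4]. Define two sets of permutations:

$$
\Pi=\{\pi:\ell_i\le\pi(i)\le u_i\text{ for all }i\},\qquad
\mathcal L=\{\sigma:\sigma(i)<\sigma(j)\text{ whenever }i<j\text{ are not close}\}.
$$

Here $\pi(i)$ is the rank given to observation $i$, and $\mathcal L\subseteq\Pi$.

A *profile* is a real vector $v_1\ge\dots\ge v_n$ of rank weights. Put

$$
G(\pi)=\sum_iY_i(v_{\pi(i)}-v_i),\qquad
C^{\rm joint}=\max_{\pi\in\Pi}|G(\pi)|,\qquad
C^\sharp=\max_{\sigma\in\mathcal L}|G(\sigma)|.
$$

For $v_j=(2/k)(1-j/(k+1))_+$, the quantity $C^{\rm joint}$ is the certificate in Theorem 2 of [4]. The next lemma shows that $C^\sharp$ is the smallest valid certificate. Its first part is the standard characterization in [6, Theorem 3.3], expressed for curves.

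**Lemma 1** (Realizable rankings)**.**

*(i) The exact ranking belongs to $\mathcal L$. Every $\sigma\in\mathcal L$ is the exact ranking of some curves with $x=\tilde x$ and $\max_i\|X_i-\widetilde X_i\|\le\delta$.*

*(ii) Let $U$ be a clique. Give each $i\in U$ a real key in $(\ell_i-1,u_i+1)$, and give each $i\notin U$ the key $i$. If the keys are distinct, their ranking belongs to $\mathcal L$.*

**Proof.** Errors of size at most $\delta$ cannot reverse two distances more than $2\delta$ apart. Conversely, for $\sigma\in\mathcal L$, put

$$
D_i=\max\{(d_j-\delta)_+:\sigma(j)\le\sigma(i)\}+\eta\,\sigma(i).
$$

The maximum lies in $[(d_i-\delta)_+,d_i+\delta)$. For small $\eta>0$, these distances are therefore admissible and have ranking $\sigma$. Obtain $X_i$ by moving $\widetilde X_i$ along a ray from $\tilde x$ to distance $D_i$.

For (ii), let $i<j$ be not close. At most one of them lies in $U$. Since $j\ge u_i+1$ and $i\le\ell_j-1$, the key of $i$ is the smaller. □

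The *loss factor* of a profile is

$$
\Gamma(v)=\sup\{C^{\rm joint}:C^\sharp\le1\},
$$

where the distances, allowance, and responses vary. By homogeneity, it is the best constant in $C^{\rm joint}\le\Gamma(v)\,C^\sharp$.

Adding a constant to all responses or all weights leaves $G$ unchanged. The loss factor is also unchanged by positive scaling of $v$ and by the reflection $v_j\mapsto-v_{n+1-j}$. For the latter, reverse the labels and use the distances $d_n-d_{n+1-i}$.

## 3. Lower Bounds from Equally Spaced Distances

Fix integers $1\le M\le b\le n-M$. The design $\mathcal D(b,M)$ has

$$
2\delta=M+\tfrac12,\qquad d_i=i\quad(i\le b+M),\qquad d_i=i+M\quad(i>b+M).
$$

For $1\le t\le M$, the observation $j_t=b+M+1-t$ has rank interval $[b+1-t,\,b+M]$. Its *height* under a ranking $\sigma\in\Pi$ is $h_t=b+1-\sigma(j_t)$, so $1-M\le h_t\le t$.

Let $\pi^*\in\Pi$ exchange $j_t$ and $b+1-t$ for every $t$. It attains all the maximal heights $h_t=t$ at once. A realizable ranking obeys a further constraint.

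**Lemma 2** (Competition for ranks)**.** *Let $\sigma\in\mathcal L$, and let $T\subseteq[1,M]$ be nonempty with minimum $\mu$. Then some $t\in T$ has $h_t\le\mu+1-|T|$.*

**Proof.** The last-ranked member of $\{j_t:t\in T\}$ comes no earlier than $j_\mu$, and hence after $1,\dots,b-\mu$. It also follows the other $|T|-1$ members. Its rank is at least $b-\mu+|T|$. □

**Lemma 3** (A drop followed by a plateau)**.** *Put $g(t)=v_{b+1-t}-v_{b+M}$. Suppose that $g(t_0)>0$ and $g(0)\le\epsilon g(t_0)$ for an integer $1\le t_0\le M$. Then*

$$
\Gamma(v)\ge\frac{(1-\epsilon)Z}{1+\epsilon Z},\qquad Z=\log_2\frac{M+1}{t_0}.
$$

**Proof.** Use $\mathcal D(b,M)$, and let $z_t=\log_2(1+1/t)$. Set $Y_{j_t}=z_t/g(t)$ for $t_0\le t\le M$, and set all other responses to zero. Then $G(\sigma)=F(\sigma)-F(\mathrm{id})$, where

$$
F(\sigma)=\sum_{t=t_0}^Mz_t\frac{g(h_t)}{g(t)}\ge0.
$$

Terms with $h_t\le0$ contribute at most $\epsilon Z$ in total. Thus $F(\mathrm{id})\le\epsilon Z$, whereas $F(\pi^*)=Z$.

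For $\sigma\in\mathcal L$, let $T=\{t\ge t_0:h_t\ge1\}$. If $T$ is nonempty with minimum $\mu$, Lemma 2 gives $|T|\le\mu$. Since $z_t$ decreases,

$$
\sum_{t\in T}z_t\le\sum_{t=\mu}^{2\mu-1}z_t=1. \tag{1}
$$

Hence $0\le F\le1+\epsilon Z$ on $\mathcal L$. It follows that $C^\sharp\le1+\epsilon Z$ and $C^{\rm joint}\ge(1-\epsilon)Z$. □

**Theorem 1** (Universal logarithmic loss)**.** *If $n\ge2k$ and $v_1\ge\dots\ge v_k>0=v_{k+1}=\dots=v_n$, then $\Gamma(v)\ge\log_2(k+1)$.*

**Proof.** Apply Lemma 3 with $b=M=k$, $t_0=1$, and $\epsilon=0$. □

## 4. Profiles with Bounded Loss

For an integer $N\ge3$, call a pair of ranks $p<q$ *$N$-balanced* if

$$
v_{p+\xi}-v_{q-\xi'}\ge\frac{v_p-v_q}{N},\qquad
\xi=\Big\lfloor\frac{\min(p,\,q-p)}N\Big\rfloor,\quad
\xi'=\Big\lfloor\frac{\min(n+1-q,\,q-p)}N\Big\rfloor. \tag{2}
$$

In words, trimming a little from both ends of an interval retains a fixed share of its drop in weight. Let $N(v)$ be the least $N\ge3$ for which every pair is $N$-balanced. We have $N(v)\le\max(3,n)$, because nothing is trimmed when $N\ge n$.

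We show that $\Gamma(v)$ is bounded exactly when $N(v)$ is. The upper bound splits an assignment into a realizable ranking and exchanges across block boundaries.

### 4.1. Reduction to Block Boundaries

Choose a cut between two consecutive indices. Cover the indices on its right, from left to right, by intervals $[s,u_s]$, where $s$ is the first uncovered index. Cover those on its left, from right to left, by intervals $[\ell_s,s]$. These *blocks* are cliques, and indices on opposite sides of a block are never close. Thus every $\pi\in\Pi$ maps each index into its own block or an adjacent one.

Fix $\pi\in\Pi$ and consecutive blocks $A,B$, and let $b=\max A$. The same number $M$ of indices cross their boundary in each direction. Write these as $j_1,\dots,j_M\in B$ and $i_1,\dots,i_M\in A$, numbered so that the ranks $p_r=\pi(j_r)\in A$ and $q_r=\pi(i_r)\in B$ increase with $r$. Then

$$
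p_r\ge r,\qquad n+1-q_r>M-r,\qquad q_r-p_r\ge M. \tag{3}
$$

Moreover,

$$
[b+1-m,\,b+m]\text{ is a clique for }1\le m\le\lceil M/2\rceil. \tag{4}
$$

Indeed, at most $m-1$ values of $r$ have $p_r>b+1-m$, and at most $m-1$ have $j_r<b+m$. Since $2(m-1)<M$, some close pair $p_r,j_r$ spans the interval.

Exchange the ranks of $i_r$ and $j_r$ for every $r$ at every boundary. The resulting permutation $\pi_0$ preserves each block, so it belongs to $\mathcal L$. We have

$$
G(\pi)=G(\pi_0)+\sum_{A,B}E_{A,B},\qquad
E_{A,B}=\sum_{r=1}^M(Y_{j_r}-Y_{i_r})(v_{p_r}-v_{q_r}). \tag{5}
$$

For an interval $I$, let $W(I)$ be the maximum minus the minimum of $G$ over the members of $\mathcal L$ that fix every index outside $I$. Such rankings on disjoint intervals can be combined within $\mathcal L$, and their values of $G$ add. Hence $\sum W(I)\le2C^\sharp$ over any disjoint family. Treating odd and even boundaries separately gives

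$$
\sum_{A,B}W(A\cup B)\le4C^\sharp. \tag{6}
$$

**Lemma 4** (Simultaneous exchanges)**.** *Let $e_1,f_1,\dots,e_m,f_m$ be distinct indices forming a clique in an interval $I$. Let $p_1<\dots<p_m<q_1<\dots<q_m$ be any members of $I$ such that $e_s$ and $f_s$ are each close to both $p_s$ and $q_s$. Then*

$$
\sum_{s=1}^m|Y_{e_s}-Y_{f_s}|\,(v_{p_s+s-1}-v_{q_s-(m-s)})\le W(I).
$$

**Proof.** Give one member of pair $s$ the key $p_s-1/3$ and the other the key $q_s+1/3$. By Lemma 1(ii), every such choice gives a member of $\mathcal L$. This ranking fixes the indices outside $I$, and the two ranks occupied by pair $s$ do not depend on the choices.

The lower key is preceded by at most $p_s-1$ unchanged keys and exactly $s-1$ changed keys. Its rank is thus at most $p_s+s-1$. Similarly, the upper key has rank at least $q_s-(m-s)$.

Put the larger response first in every pair, and then put it last in every pair. Subtracting the two values of $G$ proves the bound. □

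**Lemma 5** (One balanced boundary)**.** *If the pairs $(p_r,q_r)$ at the boundary of $A$ and $B$ are all $N$-balanced, then $|E_{A,B}|\le3N^2W(A\cup B)$.*

**Proof.** The indices $i_r$ and $j_r$ need not be close, so we compare their responses through two intermediaries.

Split $[1,M]$ into residue classes modulo $N$. Fix a nonempty class $R$, of size $m\le\lceil M/2\rceil$. Choose a bijection $r\mapsto j'_r$ from $R$ onto $[b+1,b+m]$ such that $j'_r=j_r$ whenever $j_r\le b+m$. Likewise, choose a bijection $r\mapsto i'_r$ onto $[b+1-m,b]$ such that $i'_r=i_r$ whenever $i_r\ge b+1-m$.

Both $j_r$ and $j'_r$ are close to $p_r$, because $p_r<j'_r\le j_r$. Both are close to $q_r$, because $B$ is a clique. Symmetrically, $i_r$ and $i'_r$ are close to $p_r$ and $q_r$.

Consider the three families of pairs

$$
(j_r,j'_r)_{r\in R},\qquad (j'_r,i'_r)_{r\in R},\qquad (i'_r,i_r)_{r\in R},
$$

omitting any pair whose members coincide. Each family consists of disjoint pairs within one clique. For the middle family, this follows from (4).

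Within a family, at most $(r-1)/N$ pairs precede pair $r$, and at most $(M-r)/N$ follow it. By (3), these counts are at most the values $\xi$ and $\xi'$ in (2) for $(p_r,q_r)$. Apply Lemma 4 and (2) to each family. The triangle inequality then gives

$$
\frac1N\sum_{r\in R}|Y_{j_r}-Y_{i_r}|(v_{p_r}-v_{q_r})\le3W(A\cup B).
$$

Sum over the at most $N$ classes. □

### 4.2. The Criterion

**Theorem 2** (Characterization of bounded loss)**.** *Every nonconstant profile satisfies*

$$
\log_2N(v)-8\le\Gamma(v)\le1+12N(v)^2.
$$

*Consequently, $\Gamma$ is bounded on a family of such profiles, of arbitrary lengths, if and only if $N(v)$ is bounded on that family.*

**Proof.** The upper bound follows from (5), (6), and Lemma 5.

For the lower bound, we may assume $N(v)\ge4$. Put $N=N(v)-1$, choose a pair $p<q$ violating (2), and let $\Omega=v_p-v_q$. The drop on $[p+\xi,q-\xi']$ is nonnegative and less than $\Omega/N$, so $\Omega>0$. Since $N\ge3$, one of the two trimmed pieces has drop greater than $\Omega/3$. Condition (2) is symmetric under reflection, so we may assume $v_p-v_{p+\xi}>\Omega/3$. In particular, $\xi\ge1$.

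Take $t_0=\xi$, $b=p+\xi-1$, and $M=(N-2)\xi$. The definitions of $\xi$ and $\xi'$ give $t_0\le M\le b$ and $b+M\le q-\xi'$. In Lemma 3 we therefore have $g(0)<\Omega/N$ and $g(t_0)>\Omega/3$. The lemma applies with $\epsilon=3/N$ and $N-2\le2^Z\le N-1$.

Using $Z(1+Z)\le2^{Z+1}$ for $Z\ge0$, we obtain

$$
\Gamma(v)\ge Z-\epsilon Z(1+Z)\ge\log_2(N-2)-6\ge\log_2(N+1)-8. \qquad\square
$$

Weights that decrease linearly over the whole sample have $N(v)=3$. The weights $v_j=j^{-c}$, with fixed $c>0$, also have bounded loss. For them, the left and right trimmed pieces carry at most fractions $2^{c+1}/N$ and $1/N$ of the drop.

Full support alone is not enough. Take $v_j=\gamma^j$ with $0<\gamma<1$ and $n=2M$. On $\mathcal D(M,M)$, set $Y_{M+p}=\gamma^{-p}$ for $1\le p\le M$, and set the other responses to zero. Suppose $M+p$ is the $r$th of these observations in a realizable ranking. Its rank is at least $p+r-1$, so it contributes at most $\gamma^{r-1}$ to the weighted sum. Hence $C^\sharp\le1/(1-\gamma)$, while $G(\pi^*)=M(1-\gamma^M)$. For fixed $\gamma$, the loss grows at least linearly in $n$.

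## 5. The Leading Constant for Tapered Weights

Let $K:[0,1]\to[0,\infty)$ be nonincreasing, with $K(1)=0$. Assume that, for some $a,c,\theta>0$,

$$
K(1-s)=cs^a\{1+O(s)\}\quad\text{as }s\downarrow0, \tag{7}
$$

$$
K(u+s)-K(u+2s)\ge\theta\{K(u)-K(u+3s)\}\quad\text{for }0\le u<u+3s\le1. \tag{8}
$$

These assumptions hold for $K(u)=(1-u^\beta)^a$ with any $a,\beta>0$. To check (8), note that $-K'(u)\asymp u^{\beta-1}(1-u)^{a-1}$. Its integrals over $[u,u']$ and over the middle third of that interval are both of order $(u'-u)(u')^{\beta-1}(1-u)^{a-1}$. The triangular, Epanechnikov, biweight, and tricube tapers have $(\beta,a)=(1,1),(2,1),(2,2),(3,3)$, respectively.

Let $v_j$ be proportional to $K(j/(k+1))$ for $j\le k$ and zero for $j>k$, with $\sum_jv_j=1$. Define

$$
\kappa_a=\int_0^1\frac{s^a}{2-s}\,ds.
$$

**Theorem 3** (Sharp loss and dependence on the response range)**.** *Assume (7) and (8). For $n\ge2k$ and $1\le\rho\le\infty$,*

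$$
\sup\{C^{\rm joint}:C^\sharp\le1,\ \mathcal R_Y\le\rho\}
=\frac{\log\min\{k,\rho^{1/(a+1)}\}}{\kappa_a}+O(1),
$$

*where the $O(1)$ term is bounded by a constant depending only on $K$. The upper bound holds for every $n>k$. In particular, when $n\ge2k$, the triangular weights of [4] satisfy*

$$
\Gamma(v)=\frac{\log k}{2\log2-1}+O(1).
$$

**Proof.** All implicit constants depend only on $K$. Put $\lambda=\min\{k,\rho^{1/(a+1)}\}$. Write $v_j=w(k+1-j)$, where

$$
w(t)=\frac{K(1-t/(k+1))}{\sum_{j\le k}K(j/(k+1))}\quad(0\le t\le k+1),\qquad w(t)=0\quad(t<0).
$$

By (7) and monotonicity, $K(1-s)/s^a$ is bounded above and away from zero on $(0,1]$, and it equals $c+O(s)$ there. Hence, for $0<h\le t\le k+1$,

$$
w(t)\asymp\frac{t^a}{k^{a+1}},\qquad
\frac{w(h)}{w(t)}=\Big(\frac ht\Big)^a\{1+O(t/k)\}. \tag{9}
$$

*Lower bound.* Use $\mathcal D(k,k)$ and the notation of Section 3. Choose $c_0\ge0$ so that the factor in braces in (9) is at most $1+c_0t/k$. Let $t_1=\lceil c_1k/\lambda\rceil$ for a constant $c_1\ge1$. For $t_1\le t\le k$, set

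$$
\zeta_t=\log\frac{t+2}{t+1},\qquad
Y_{j_t}=\frac{\zeta_t}{\kappa_a\,w(t)\,(1+c_0t/k)}\Big(\frac t{t+1}\Big)^a,
$$

and set all other responses to zero. By (9), $Y_{j_t}=O((k/t)^{a+1})$. A sufficiently large $c_1$ therefore ensures $\mathcal R_Y\le\lambda^{a+1}\le\rho$.

If $t_1>k$, then $\lambda<c_1$ and the lower bound is trivial. Otherwise,

$$
\kappa_aG(\pi^*)=\sum_{t=t_1}^k\zeta_t\{1-O(1/t+t/k)\}\ge\log\lambda-O(1). \tag{10}
$$

Now let $\sigma\in\mathcal L$. For $0<s<1$, put $T_s=\{t\ge t_1:h_t>s(t+1)\}$. If $T_s$ is nonempty with minimum $\mu$, Lemma 2 gives $s(\mu+1)<\mu+1-|T_s|$. Since $\zeta_t$ decreases,

$$
\sum_{t\in T_s}\zeta_t\le\log\Big(1+\frac{|T_s|}{\mu+1}\Big)\le\log(2-s).
$$

It follows that

$$
0\le\kappa_aG(\sigma)\le\sum_{t\ge t_1}\zeta_t\Big(\frac{(h_t)_+}{t+1}\Big)^a
=\int_0^1as^{a-1}\sum_{t\in T_s}\zeta_t\,ds
\le\int_0^1as^{a-1}\log(2-s)\,ds.
$$

The last integral equals $\kappa_a$ by integration by parts. Thus $C^\sharp\le1$, and (10) proves the lower bound.

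*Upper bound, Step 1: isolating one boundary.* Take any data with $C^\sharp\le1$ and $\mathcal R_Y\le\rho$, and any $\pi\in\Pi$. Since $Y$ may be replaced by $-Y$, it suffices to bound $G(\pi)$ from above.

Form the blocks of Section 4.1 from the cut between $k$ and $k+1$, and use the notation of that section. Put $N=\max(3,\lceil1/\theta\rceil)$. By (8), all pairs in $[1,k]$ are $N$-balanced. Pairs in $[k+1,n]$ are balanced because their weights vanish. Therefore (5), (6), and Lemma 5 give

$$
G(\pi)\le1+12N^2+\sum_{r=1}^M(Y_{j_r}-Y_{i_r})v_{p_r}, \tag{11}
$$

where the sum concerns the blocks $A$ and $B$ that meet at the chosen cut. Write $L=|A|$.

*Step 2: controlling the responses in $A$.* Shift all responses so that their median on $A$ is zero. We claim that

$$
w(L)\sum_{i\in A}|Y_i|\le4/\theta. \tag{12}
$$

This is trivial for $L=1$. For $L\ge2$ and $s\le L/2$, let $\Delta_s$ be the $s$th largest response in $A$ minus the $s$th smallest. These differences are nonnegative, are nonincreasing in $s$, and sum to $\sum_A|Y_i|$. Since $A$ is a clique, its responses can be ranked in either increasing or decreasing order. Comparing these two rankings gives

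$$
\sum_{s\le L/2}\Delta_s\{w(L+1-s)-w(s)\}\le2.
$$

For $s\le(L+1)/3$, condition (8) bounds the expression in braces below by $\theta w(L+1)\ge\theta w(L)$. These values of $s$ carry at least half of $\sum_s\Delta_s$, because $\lfloor(L+1)/3\rfloor\ge\frac12\lfloor L/2\rfloor$. This proves (12).

For $1\le t\le L$, put $y_t=(Y_{j_r})_+$ if $p_r=k+1-t$ for some $r$, and put $y_t=0$ otherwise. Then $0\le y_t\le\rho$. From now on, all sums over $t$ are restricted to $[1,L]$. Equations (11) and (12) give

$$
G(\pi)\le\sum_ty_tw(t)+O(1). \tag{13}
$$

*Step 3: one realizable ranking for each scale.* Fix $1\le m\le L$. For each $t\in[m,2m-1]$ with $y_t>0$, give the corresponding observation $j_r$ the key $p_r-1/2$. The selected observations lie in the clique $B$, so Lemma 1(ii) gives a ranking $\sigma_m\in\mathcal L$.

The observation selected for $t$ is preceded by at most $k-t$ unselected observations and at most $2m-1-t$ selected ones. Its weight therefore rises from zero to at least $w(2t-2m+1)$.

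No unselected observation gains weight. Those that lose weight lie in $A$ and have original weight at most $w(\min(2m,L))$. By (9) and (12), their total effect on $G$ is $O((m/L)^a)$. Since $G(\sigma_m)\le1$,

$$
\sum_{t=m}^{2m-1}y_tw(2t-2m+1)\le1+O((m/L)^a). \tag{14}
$$

*Step 4: averaging over scales.* Define

$$
\chi_t=\sum_{t/2<m\le t}\frac{w(2t-2m+1)}{m\,w(t)}.
$$

The function $(2-2u)^a/u$ is bounded and monotone on $[1/2,1]$. Evaluating it at the points $u=(m-\frac12)/t$ gives

$$
\sum_{t/2<m\le t}\frac1m\Big(\frac{2t-2m+1}t\Big)^a
=\int_{1/2}^1\frac{(2-2u)^a}{u}\,du+O(1/t)=\kappa_a+O(1/t).
$$

These sums are positive and converge to $\kappa_a$, so they are bounded away from zero. By (9), $\chi_t$ is also bounded away from zero, and

$$
\chi_t=\kappa_a+O(1/t+t/k). \tag{15}
$$

Multiply (14) by $1/m$ and sum over $m_1\le m\le m_2$, where $1\le m_1\le m_2\le L$. The error terms total $O(L^{-a}\sum_{m\le L}m^{a-1})=O(1)$. Discarding some nonnegative terms on the left gives

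$$
\sum_{t=2m_1-1}^{m_2}\chi_ty_tw(t)\le\log(m_2/m_1)+O(1). \tag{16}
$$

In particular, the sum of $y_tw(t)$ over each dyadic interval $[2^e,2^{e+1})$ is $O(1)$. Summing two geometric series then yields

$$
\sum_t(1/t+t/k)\,y_tw(t)=O(1). \tag{17}
$$

Finally, take $m_1=\lceil k/\lambda\rceil$ and $m_2=L$. Equations (15)–(17) give

$$
\kappa_a\sum_{t\ge2m_1-1}y_tw(t)\le\log\lambda+O(1),
$$

the sum being empty if $m_1>L$. If $\lambda=k$, this sum includes every $t$. Otherwise $\rho=\lambda^{a+1}$, and (9) bounds the remaining terms by

$$
\rho\sum_{t<2m_1-1}w(t)=O\big(\rho\,(m_1/k)^{a+1}\big)=O(1).
$$

Substitution in (13) proves the upper bound. The triangular case follows by taking $\rho=\infty$, since $\kappa_1=2\log2-1$. □

Within this class, the leading constant depends only on the order $a$ to which the taper vanishes. Since $\kappa_a\to\log2$ as $a\downarrow0$, the coefficient $1/\log2$ in Theorem 1 is best possible.

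For triangular weights and $\rho=\infty$, the construction allows $c_0=0$ and $t_1=1$. Using $\sum_t\zeta_t/(t+1)\le\pi^2/6-1$, we get the explicit bound

$$
\Gamma(v)\ge\frac{\log(k+2)-1.34}{2\log2-1}\qquad(n\ge2k).
$$

This exceeds 6 at $k=40$, the largest neighborhood in the tuning grid of [4].

The range restriction applies to the tolerance audit in Section 8.4 of [4]. Suppose that the responses have range at most $R$, and that no admissible reconstruction changes the triangular prediction by more than $\tau$, where $0<\tau\le R$. Rescaling Theorem 3 gives, for every $k<n$,

$$
C^{\rm joint}\le\tau\Big\{\frac{\log(R/\tau)}{4\log2-2}+O(1)\Big\}.
$$

Up to the $O(1)$ term, this bound is attained whenever $\sqrt{R/\tau}\le k\le n/2$.

## 6. The Leading Constant for Uniform Weights

For uniform weights, reordering the first $k$ observations has no effect, so (12) fails. Outgoing observations can then contribute as much loss as incoming ones. The leading constant is twice the limit of $1/\kappa_a$ as $a\downarrow0$.

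**Theorem 4** (Uniform nearest neighbors)**.** *If $v_j=k^{-1}\mathbf 1\{j\le k\}$ and $n\ge2k$, then $\Gamma(v)=2\log_2k+O(\log\log k)$ as $k\to\infty$, uniformly in $n$.*

**Proof.** Rescale the positive weights to one.

*Lower bound.* On $\mathcal D(k,k)$, set $Y_{j_t}=z_t$ and $Y_t=-z_t$ for $t\le k/2$, where $z_t=\log_2(1+1/t)$. Set the other responses to zero. Then $G(\pi^*)=2\log_2(\lfloor k/2\rfloor+1)$.

No observation with a negative response is close to one with a positive response. A realizable ranking therefore cannot both remove a negative response from the first $k$ ranks and admit a positive one. By (1) and its mirror image on $[1,2k]$, either kind of change contributes between zero and one. Hence $C^\sharp\le1$.

*Upper bound.* Suppose $C^\sharp\le1$, and fix $\pi\in\Pi$. At the cut between $k$ and $k+1$, we have $G(\pi)=\sum_rY_{j_r}-\sum_rY_{i_r}$, with $M\le k$ terms in each sum. Assume $M\ge1$, and put $m_0=\lceil M/2\rceil$.

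By (4), $J=[k+1-m_0,k+m_0]$ is a clique. Center the responses at their median on $J$. Ranking the larger half of $J$ first, and then ranking it last, shows that $\sum_J|Y_i|\le2$.

Renumber the incoming observations by decreasing assigned rank. Those numbered $t$ or higher are close to $k+1-t$. Let $\eta=1/(2\log k)$. For $t\le m_0$, put $m=t-\lfloor\eta t\rfloor$, and consider the group numbered $t,\dots,t+m-1$. These numbers are at most $2m_0-1\le M$.

Exchange this group with the $m$ indices $k+1-s$, $\eta t<s\le t$. The exchange takes place within an interval that is a clique, so it is realizable. The responses in the group therefore sum to at most

$$
1+\sum_{\eta t<s\le t}|Y_{k+1-s}|.
$$

Start at $t=1$, and repeatedly replace $t$ by $t+m\ge(2-\eta)t$ until $t>m_0$. This uses at most $1+\log k/\log(2-\eta)=\log_2k+O(1)$ groups. A given $s$ appears only when $s\le t<s/\eta$, and hence in $O(\log(1/\eta))$ groups.

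At most $m_0$ incoming observations remain. They can be exchanged with equally many indices in $J\cap[1,k]$, so their responses sum to at most 3. Altogether,

$$
\sum_rY_{j_r}\le\log_2k+O(\log\log k).
$$

The mirror argument gives the same bound for $-\sum_rY_{i_r}$. Applying both bounds to $Y$ and to $-Y$ completes the proof. □

## 7. Discussion

For the tapers in Theorem 3, the unbounded part of the loss arises at the edge of the neighborhood. All other block boundaries together cost a constant factor. At the edge, the assignment problem collects gains from logarithmically many scales of rank, while a realizable ranking gains no more than a bounded number of these scales would provide.

The results are worst-case statements and do not estimate the loss for a particular dataset or sampling model. We have not optimized the additive constants in the upper bounds. The results therefore do not say how much of the Tecator slack reported in [4] can be removed.

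The benchmark $C^\sharp$ is sharp for the single allowance $\delta$. Further information, such as separate bounds for target and training errors, may permit smaller certificates.

Theorem 2 decides whether the loss is bounded, but it does not give the order of the loss for every profile. The geometric example shows that its upper bound cannot be made sublinear in $N(v)$. We do not know whether the exponent 2 is needed.

## 8. Conclusions

For triangular weights and $n\ge2k$, the largest factor by which a certificate using the same information can improve on the joint assignment bound is $\log k/(2\log2-1)+O(1)$. A logarithmic loss persists for every nonincreasing choice of $k$ positive weights. Among all families of nonincreasing profiles, the assignment bound is sharp up to a constant exactly when the balance index $N(v)$ is bounded.
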